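\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}

\title{Sharp Limits of Offline Metrics for Selecting\\ CVR Uplift Models at High Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of the causal effect on post-click conversion rate (CVR) are compared on real data by giving each one an offline score, such as AUUC or Qini. We ask how accurately any score can choose among them. The score may be an arbitrary function of the validation data and of one model's predictions, including its click and baseline conversion heads.

We determine the minimax selection error up to constants for a binary treatment under overlap. We assume that some candidate meets known sup-norm accuracy bounds, that the failure probability $\delta$ is at most the reciprocal of the expected number of clicks, and that there are at most $1/\delta$ candidates. Suppose that one candidate has the exact uplift and heads of accuracy $r$, and that the evaluator has no trusted nuisance model. Then the best score has root mean squared error of order $r$, apart from sampling error, even in a randomized experiment. Pairwise comparisons attain the doubly robust order $r^2$. With trusted nuisance models of accuracy $R\ge r$, the best score attains $Rr$. With an exact click head and no other nuisance information, scores need $\epsilon^{-2}\log(1/\delta)$ clicks to reach mean squared error $\epsilon$, while comparisons need $\epsilon^{-1}\log(1/\delta)$.

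Three explicit per-sample losses attain the optimal rates for scores. This reflects a general fact, which we prove for finite alphabets and any compact convex family of populations: no offline metric has a better error exponent than per-sample losses.
\end{abstract}

\section{Introduction}

Platforms use uplift models to decide who receives a coupon, and they use offline metrics to decide which uplift model to deploy. Let $X$ be the covariates, $A$ a binary treatment, $Y_1$ a click and $Y_2\le Y_1$ a conversion. The effect of treatment on the second stage of this chain is described by the \emph{CVR uplift}
\[
\tau_*(x)=\PP(Y_2=1\mid Y_1=1,A=1,X=x)-\PP(Y_2=1\mid Y_1=1,A=0,X=x).
\]
Dan, Li, Deng and Wang \cite{dan} estimate such effects with a multi-head network and a doubly robust correction. The correction is meant to reduce the error caused by the nuisance heads from order $r$ to order $r^2$. In simulations this can be checked against the truth. On real data they turn to AUUC and Qini, in an experiment that they describe as supplementary.

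This leaves open whether a second-order gain can be recognized offline at all. Randomization does not settle the matter, because treatment changes who clicks. One might hope to repair AUUC by reweighting with the model's click head, by adding a doubly robust term, or by checking calibration. All of these repairs still compute one number for each model and prefer the largest. We call any such procedure a \emph{score rule}.

We find the best accuracy that a score rule can guarantee. Suppose that some unknown candidate has sup-norm errors at most $r_0$ in its uplift, $r_1$ in its click head and $r_2$ in its baseline CVR head. The evaluator may also hold trusted click and baseline models, with errors at most $R_1\ge r_1$ and $R_2\ge r_2$. Let $np$ be the order of the expected number of clicks, and put $t=\log(1/\delta)/(np)$. Assume overlap, known accuracy bounds, $t\le1$, a small failure probability $\delta\le1/(np)$, and between $2$ and $1/\delta$ candidates. The minimax mean squared error of the selected uplift is then of order
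\begin{align*}
&r_0^2+t+\min\big\{(R_1r_2+R_2r_1)^2,\ r_2(r_1+\sqrt t),\ r_2^2\big\}&&\text{for score rules},\\
&r_0^2+t+r_1^2r_2^2&&\text{for unrestricted rules}.
\end{align*}
The gap does not come from missing information, since pairwise tests on the same data close it. It arises because scores order the candidates transitively, while the statistical evidence can run in cycles.

Our contributions are the following.

(1) We prove the two rates above (Theorem~\ref{thm:main}). The main step is a randomized experiment in which an exact uplift model and a model with first-order error have the same joint law with the outcomes, heads included (Lemma~\ref{lem:ladder}).

(2) For finite alphabets and any compact convex family of populations, we give the exact error exponent of the best offline metric. Per-sample losses attain it (Theorem~\ref{thm:general}). This result is not specific to CVR.

(3) We give three losses and a pairwise test that attain the rates (Theorem~\ref{thm:upper}). One of the losses replaces the usual term $R_1^2R_2^2$ of doubly robust validation by $(R_1r_2+R_2r_1)^2$.

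\section{Related Works}

\subsection{Causal Effects on CVR and Their Evaluation}
Selection by clicks is commonly addressed by entire-space models \cite{ma} or by an unbiased estimate of the ideal loss \cite{wang}. Huang et al.\ \cite{huang} model uplift along the whole chain, and Dan et al.\ \cite{dan} add an influence-function correction. Renaudin and Martin \cite{renaudin} show by example that AUUC can prefer an imperfect model on observational data. Recent benchmarks examine the reliability of uplift metrics empirically \cite{li,yang}. These studies concern particular metrics, whereas our lower bound covers every score rule.

\subsection{Model Selection for Treatment Effects}
Orthogonal losses give oracle inequalities whose remainder is a product of the errors of nuisance estimates shared by all candidates \cite{nie,kennedy,foster,lan}. Curth and van der Schaar \cite{curth} compare such criteria empirically. Cui and Tchetgen Tchetgen \cite{cui} select nuisance learners by comparing them with one another. Closest in spirit is Gao \cite{gao}, who argues that the relative error of two effect estimators can be assessed more reliably than their absolute errors.

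The product rate is known to be optimal for unrestricted estimation of average effects with black-box nuisances \cite{bkw,jin}. Our rate for unrestricted rules has this familiar form and serves as the benchmark. Its lower bound uses the standard device of hiding user types in a fine partition of the covariate space \cite{ritov,bkw}.

\subsection{Scores and Tests}
Elicitation theory asks which quantities minimize an expected per-sample loss \cite{gneiting}. Fissler and Hoga \cite{fissler} exhibit risk measures that satisfy moment equations but admit no such real-valued loss. Selection by pairwise tests goes back to Le Cam and Birg\'e \cite{birge}, and the pairwise half of Theorem~\ref{thm:general} is their testing of convex hypotheses. We also use information projections \cite{csiszar} and the classical bound on cyclic dominance of random variables \cite{usiskin}. The question of what a decoder can achieve when it must maximize a metric is an analogue in information theory \cite{narayan}.

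\textbf{Research gap:} We know of no earlier lower bound that separates all offline scores from unrestricted selection of treatment effect models, and of no minimax rate for such scores.

\section{Problem Formulation and Notations}

\textbf{Notation.} We write $\PP_n$ for the empirical mean and $\|\cdot\|$ for the $L^2$ norm under the law of $X$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are positive and universal.

The validation sample consists of $n$ independent copies of $(X,W)$, where $X\in[0,1]$, $W=(A,Y_1,Y_2)\in\{0,1\}^3$ and $Y_2\le Y_1$. No smoothness in $X$ is assumed, and the upper bounds hold on any covariate space. With $\mu_j(x,a)=\E(Y_j\mid X=x,A=a)$, define
\[
e_*(x)=\PP(A=1\mid Y_1=1,X=x),\qquad
q_*(x)=\frac{\mu_2(x,0)}{\mu_1(x,0)},\qquad
\tau_*(x)=\frac{\mu_2(x,1)}{\mu_1(x,1)}-q_*(x).
\]
Thus $e_*$ is the treated share of clicks and $q_*$ is the baseline CVR. Given $X$ and a click, $A$ is Bernoulli$(e_*)$ and $Y_2$ is then Bernoulli$(q_*+A\tau_*)$. Under unconfoundedness, $\tau_*$ is the difference of the two conditional potential CVRs in \cite{dan}.

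A \emph{model} is a measurable map $f=(\tau,e,q)$ into $[-1,1]\times[\frac14,\frac34]\times[0,1]$, fixed before validation. We call $e$ its click head and $q$ its baseline head. Put
\[
f_*=(\tau_*,e_*,q_*),\qquad(\Delta_\tau,\Delta_e,\Delta_q)=f_*-f,\qquad\err(f)=\|\Delta_\tau\|^2 .
\]
The evaluator receives models $f_1,\dots,f_N$ and a \emph{reference} $(e_\circ,q_\circ)$ with values in $[\frac14,\frac34]\times[0,1]$. Fix $p\in(0,\frac12]$, $r_0\in[0,1]$ and $0\le r_i\le R_i\le1$ for $i=1,2$. We assume the following at every $x$.
\begin{enumerate}
\item[(i)] \textbf{Overlap.} $\PP(Y_1=1\mid X=x)\in[p/2,2p]$ and $e_*(x)\in[\frac14,\frac34]$.
\item[(ii)] \textbf{Reference accuracy.} $|e_\circ-e_*|\le R_1$ and $|q_\circ-q_*|\le R_2$.
\item[(iii)] \textbf{One accurate candidate.} One fixed but unknown candidate has $|\Delta_\tau|\le r_0$, $|\Delta_e|\le r_1$ and $|\Delta_q|\le r_2$.
\end{enumerate}
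The choice $R_1=R_2=1$ means that the evaluator has no trusted model. The choice $r_i=1$ means that the corresponding head need carry no information.

A \emph{rule} knows these parameters and returns an index $\hat\jmath$. It observes the predictions $(f_j(X_i))_{i\le n}$ of every candidate, together with the common data $\mathcal D$. The common data consist of $(X_i,W_i,e_\circ(X_i),q_\circ(X_i))_{i\le n}$ and an independent random seed. A \emph{score rule} has the form
\[
\hat\jmath\in\arg\max_j M\big((f_j(X_i))_{i\le n},\mathcal D\big),
\]
where $M$ is any measurable real function and ties are broken uniformly. This class contains AUUC, Qini, calibration errors, and inverse-weighted and doubly robust losses. It also contains metrics that fit their own nuisance models on $\mathcal D$. It excludes procedures in which the score of one candidate depends on the other candidates.

Let $\mathcal E_{\rm all}$ be the infimum of all $\epsilon$ such that some rule satisfies $\PP\{\err(f_{\hat\jmath})>\epsilon\}\le\delta$ whenever (i)--(iii) hold. Define $\mathcal E_{\rm score}$ in the same way for score rules. Throughout,
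\[
t=\frac{\log(1/\delta)}{np}.
\]
All our lower bounds use \emph{randomized experiments} of the form
\begin{equation}\label{eq:rct}
\PP(A=1\mid X)=\tfrac12,\qquad\mu_1(x,1)=2p\,e_*(x),\qquad\mu_1(x,0)=2p\,(1-e_*(x)).
\end{equation}
In such an experiment the click head is equivalent to a prediction of both click-through rates.

\section{Limits of Offline Metrics}

\subsection{Metrics That See Only the Uplift}
AUUC and Qini use only the predicted uplift and $W$. A version of Simpson's paradox shows that this information can be worthless.

\begin{lemma}\label{lem:simpson}
Let $r_1,r_2\in(0,\frac18]$. There is a randomized experiment with four user types, $|e_*-\frac12|\le r_1$ and $|q_*-\frac12|\le r_2$, in which $\tau_*(X)$ is independent of $W$ and uniform on $\{-\theta,\theta\}$ for some $\theta\ge2r_1r_2$.
\end{lemma}

In this experiment the true uplift, its negative and an independent coin with values $\pm\theta$ all have the same distribution of AUUC. However, the hidden signal has only the second-order size $r_1r_2$. The lemma therefore does not rule out a doubly robust metric that uses the model's heads. For that we need an obstruction specific to scores.

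\subsection{Cycles and the Optimality of Losses}
Let $U$ be the prediction of a good model and $V$ that of a bad one. A law $Q$ of $(U,V,W)$ is \emph{balanced} if $(U,W)$ and $(V,W)$ have the same law. It is \emph{symmetric} if $(U,V,W)$ and $(V,U,W)$ have the same law. It is \emph{$L$-cyclic} if there are random variables $W,U_0,\dots,U_L$ with $U_L=U_0$ such that $(U_k,U_{k+1},W)\sim Q$ for every $k<L$. Cyclic laws are balanced. Bold letters denote samples of size $n$.

\begin{lemma}\label{lem:cycle}
If $Q$ is $L$-cyclic, then for every $n$ and every $M$,
\[
Q^n\{M(\mathbf V,\mathbf W)\ge M(\mathbf U,\mathbf W)\}\ge1/L .
\]
This remains true if $M$ also depends on an independent random variable shared by the two evaluations.
\end{lemma}

On the exponential scale, balanced laws are the only obstruction. Let $\mathcal P$ be a family of laws of $(U,V,W)$, and define
\[
\epsilon_n^{\rm score}=\inf_M\sup_{P\in\mathcal P}P^n\{M(\mathbf V,\mathbf W)\ge M(\mathbf U,\mathbf W)\},\qquad
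\epsilon_n^{\rm pair}=\inf_H\sup_{P\in\mathcal P}P^n\{H(\mathbf U,\mathbf V,\mathbf W)\ge0\}.
\]
Here $H$ ranges over functions that are antisymmetric in their first two arguments. Let $D_{\rm bal}$ be the minimum of $\KL(Q\|P)$ over $P\in\mathcal P$ and balanced $Q$. Let $D_{\rm sym}$ be the same minimum over symmetric $Q$.

\begin{theorem}\label{thm:general}
Suppose that predictions and outcomes take finitely many values and that $\mathcal P$ is nonempty, compact and convex. Then
\[
\lim_{n\to\infty}-\tfrac1n\log\epsilon_n^{\rm score}=D_{\rm bal},\qquad
\lim_{n\to\infty}-\tfrac1n\log\epsilon_n^{\rm pair}=D_{\rm sym}.
\]
For every $n$, the infimum that defines $\epsilon_n^{\rm score}$ is at most $e^{-nD_{\rm bal}}$ even when it is restricted to per-sample losses $M=-\sum_i\ell(u_i,w_i)$.
\end{theorem}

Convexity says only that populations can be pooled. Under these conditions, ranks, curves and calibration checks cannot improve the worst-case exponent beyond that of losses, whatever the target is. Scores fall short of pairwise tests when a balanced law lies closer to $\mathcal P$ than every symmetric one.

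\subsection{The Sharp Rates for CVR Uplift}
We now construct such laws for CVR. The predictions form the vertices of a ladder-shaped graph. Small errors in the heads push conversions around its boundary, and this flow exactly offsets large uplift errors across its rungs.

\begin{lemma}\label{lem:ladder}
Let $m\ge2$ be an integer, $\eta_1,\eta_2\in(0,\frac18]$ and $\gamma=\eta_1\eta_2$. Suppose that $m\eta_1\le\frac18$ and $m^2\gamma\le1$. There are a randomized experiment with finitely many user types and two models $f,g$ such that:
\begin{enumerate}
\item[(a)] $f$ has $\Delta_\tau=0$, $|\Delta_e|\le\eta_1$ and $|\Delta_q|\le\eta_2$;
\item[(b)] $\err(g)\ge m^2\gamma^2/312$;
\item[(c)] the law of $(f(X),g(X),W)$ is $2m$-cyclic.
\end{enumerate}
In version I of the construction, $e_*$ and the click head of $f$ lie within $m\eta_1$ of $\frac12$, and $|q_*-\frac12|\le\eta_2$. If also $m\eta_2\le\frac18$, there is a version II with $|e_*-\frac12|\le\eta_1$ and $|q_*-\frac12|\le m\eta_2$.
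\end{lemma}

For example, take $\eta_1=\eta_2=r\le\frac1{16}$ and $m=\lfloor1/(8r)\rfloor$. Then $f$ has the exact uplift, while $g$ has root mean squared error at least $cr$. Yet every statistic of one model's predictions and the outcomes has the same distribution for $f$ and $g$, at every sample size.

\begin{theorem}\label{thm:main}
There is a universal $\delta_0>0$ with the following property. If $0<\delta\le\min\{\delta_0,1/(np)\}$, $2\le N\le1/\delta$ and $t\le1$, then
\begin{align*}
\mathcal E_{\rm score}&\asymp r_0^2+t+\min\big\{(R_1r_2+R_2r_1)^2,\ r_2(r_1+\sqrt t),\ r_2^2\big\},\\
\mathcal E_{\rm all}&\asymp r_0^2+t+r_1^2r_2^2 .
\end{align*}
The lower bounds hold even if the data are known to come from a randomized experiment of the form \eqref{eq:rct}.
\end{theorem}

The same rates, with $np$ replaced by $n$, hold for conditional average treatment effects on a binary outcome in an observational study. In that case $Y_1\equiv1$ and $e_*$ is the propensity score. The proofs apply with $p=1$ after the outcomes with $Y_1=0$ are deleted. All proofs are in the Appendix.

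\section{A Practical Framework Based on Three Losses and a Test}

Each term in the minimum corresponds to a loss. For a prediction $u=(\tau,e,q)$, define the doubly robust residual
\[
\phi(u,W)=\frac{A-e}{e(1-e)}\,(Y_2-q-A\tau).
\]
Conditioning on $A$ gives
\begin{equation}\label{eq:mean}
\E\{\phi(f(X),W)\mid X,Y_1=1\}=\frac{e_*}{e}\,\Delta_\tau+\frac{\Delta_e\Delta_q}{e(1-e)} .
\end{equation}
The first loss is the usual squared error on clicked samples:
\[
\ell_1=Y_1(Y_2-q-A\tau)^2 .
\]
The second corrects the uplift with the model's own heads. A model could exploit this correction by distorting its heads, so the loss also scores them, with reciprocal weights. For $\Lambda\ge128$,
\[
\ell_2=Y_1\Big\{-\tau^2-2\tau\phi(u,W)+\Lambda(A-e)^2+\frac{1024}{\Lambda}(1-A)(Y_2-q)^2\Big\}.
\]
The third uses the reference, and lets the model predict the bias that the reference causes. First project $e$ onto $[e_\circ-R_1,e_\circ+R_1]$ and $q$ onto $[q_\circ-R_2,q_\circ+R_2]$. Then put
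\begin{gather*}
z=\tau+\frac{(e-e_\circ)(q-q_\circ)}{e(1-e_\circ)},\\
\ell_3=Y_1\big\{A(1-e_\circ)z^2-2z(A-e_\circ)(Y_2-q_\circ)+R_2^2(A-e)^2+R_1^2(1-A)(Y_2-q)^2\big\}.
\end{gather*}

The pairwise test compares $u=(\tau,e,q)$ with $v=(\tau',e',q')$ at their midpoint $\bar u=(\bar\tau,\bar e,\bar q)$. It ignores disagreements between heads that are too small to be informative. Put
\[
d_\tau=\tau'-\tau,\qquad d_e=(e'-e)\mathbf 1\{|e'-e|\ge4r_1\},\qquad d_q=(q'-q)\mathbf 1\{|q'-q|\ge4r_2\}.
\]
For a sufficiently large universal constant $\lambda$, let
\[
h(u,v,W)=Y_1\big\{d_\tau\phi(\bar u,W)+\lambda d_e(A-\bar e)+\lambda d_q(1-A)(Y_2-\bar q)\big\}.
\]
The \emph{pairwise rule} selects a minimizer of $j\mapsto\max_k\PP_nh(f_j,f_k,W)$.

\begin{theorem}\label{thm:upper}
Assume (i) and (ii), $0<\delta\le\frac12$ and $N\le1/\delta$. For each of the three losses, with probability at least $1-\delta$, every candidate $\hat f$ that minimizes its empirical mean satisfies the corresponding bound:
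\begin{align*}
\ell_1:\quad&\err(\hat f)\lesssim\min_j\big\{\|\Delta_\tau\|^2+\|\Delta_q\|^2\big\}+t,\\
\ell_2:\quad&\err(\hat f)\lesssim\min_j\big\{\|\Delta_\tau\|^2+\Lambda\|\Delta_e\|^2+\Lambda^{-1}\|\Delta_q\|^2\big\}+\Lambda t,\\
\ell_3:\quad&\err(\hat f)\lesssim\min_j\big\{\|\Delta_\tau\|^2+R_2^2\|\Delta_e\|^2+R_1^2\|\Delta_q\|^2\big\}+t .
\end{align*}
The errors inside each minimum are those of $f_j$. If (iii) also holds, the pairwise rule has error $\lesssim r_0^2+r_1^2r_2^2+t$ with probability at least $1-\delta$.
\end{theorem}

These upper bounds do not require $\delta\le1/(np)$. The three losses need only $L^2$ accuracy of the best candidate.

\section{Implications}

We report no experiments. Table~\ref{tab} specializes Theorem~\ref{thm:main} to four practical questions.

\begin{table}[ht]
\centering
\caption{Order of the minimax mean squared selection error under the conditions of Theorem~\ref{thm:main}, with $r_0=0$.}\label{tab}
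\begin{tabular}{llcc}
\toprule
Accurate candidate & Reference & Best score & Pairwise rule\\
\midrule
No heads ($r_1=r_2=1$) & None & $1$ & $1$\\
Exact click head ($r_1=0$, $r_2=1$) & None & $\sqrt t$ & $t$\\
Both heads ($r_1=r_2=r$) & None & $r^2+t$ & $r^4+t$\\
Both heads ($r_1=r_2=r$) & $R_1=R_2=R$ & $R^2r^2+t$ & $r^4+t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{RQ1: Can CVR uplift predictions be validated on their own?} Not uniformly over populations, even with randomized data.
\item \textbf{RQ2: Is a correct click head enough, as the ideal-loss approach suggests?} It is enough for consistency. If the evaluator does not know which candidate supplies it, every score rule pays a quadratic price in the number of clicks.
\item \textbf{RQ3: Can a score guarantee the doubly robust gain without trusted nuisances?} Not when the two heads are equally accurate. The plain squared error $\ell_1$ is then already optimal among scores.
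\item \textbf{RQ4: How good must the evaluator's own models be?} When $t\lesssim r^4$, a score matches pairwise testing exactly when $R\asymp r$. The evaluator must already have nuisance models as accurate as those of the accurate candidate.
\end{itemize}
These are worst-case statements. They do not show that any published ranking, including that of \cite{dan}, is wrong.

\section{Conclusion}
We have determined how well any offline score can select a CVR uplift model, for a binary treatment under overlap and at high confidence. Three losses are optimal among scores, and pairwise tests can be polynomially more accurate.

The sharp rate at a constant failure probability remains open. Lemmas~\ref{lem:cycle} and~\ref{lem:ladder} apply there, but they trade the size of the error against its probability. We also do not treat continuous doses or adaptation to unknown accuracy bounds.

\section{Impact Statement}
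These results can inform the design of benchmarks for causal models. They suggest collecting nuisance heads along with uplift predictions, and comparing submissions with each other.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:simpson}}
\begin{proof}
A type is a pair of independent uniform signs $(s,\xi)$. Put $\theta=2r_1r_2/(1-4r_1^2)$, so that $\theta\le r_2/2$, and set
\[
\tau_*=s\theta,\qquad e_*=\tfrac12+\xi r_1,\qquad q_*=\tfrac12-\tfrac12s\xi r_2-e_*\tau_* .
\]
Both $q_*$ and $q_*+\tau_*$ lie within $r_2$ of $\frac12$. Under \eqref{eq:rct}, the click is independent of the type. Given $s$ and a click, we have $\E A=\frac12$ and $\E Y_2=\E(q_*+e_*\tau_*)=\frac12$. Also
\[
\E(AY_2)=\E\{e_*(q_*+\tau_*)\}=\tfrac14-\tfrac12sr_1r_2+(\tfrac14-r_1^2)s\theta=\tfrac14 .
\]
Given $s$, each of the four outcomes with a click therefore has probability $p/4$. Each of the other two has probability $(1-p)/2$. Hence $W$ is independent of $s$.
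\end{proof}

\subsection{Proofs of Lemma~\ref{lem:cycle} and Theorem~\ref{thm:general}}
\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Take $n$ independent copies of $(W,U_0,\dots,U_L)$. Put $M_k=M(\mathbf U_k,\mathbf W)$, using the same additional random variable for all $k$. Since $M_L=M_0$, at least one of the $L$ events $\{M_{k+1}\ge M_k\}$ occurs. Each of them has the probability in the statement.
\end{proof}

We use the following criterion twice. Regard $Q(\cdot,\cdot,w)$ as a flow on a finite directed graph. Suppose that, for each $w$, it is a nonnegative combination of closed walks of length $L$. Then $Q$ is $L$-cyclic. To see this, choose $w$ and a walk with probability proportional to its coefficient, and start the walk at a uniformly random position.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For scores, let $\mathcal H$ be the linear space of functions $\ell(u,w)-\ell(v,w)$, and put $D=D_{\rm bal}$. For pairs, let $\mathcal H$ be the space of functions antisymmetric in $(u,v)$, and put $D=D_{\rm sym}$. A law $Q$ is balanced, respectively symmetric, exactly when $Qh=0$ for all $h\in\mathcal H$.

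\emph{Upper bound.} Let $I(Q)=\min_{P\in\mathcal P}\KL(Q\|P)$. This function is convex and lower semicontinuous. By convexity, one member of $\mathcal P$ has a support $S$ containing all the other supports. Thus $I$ is finite exactly on the compact simplex of laws supported in $S$. The Gibbs variational formula and Sion's minimax theorem on this simplex give
\[
\inf_{h\in\mathcal H}\sup_{P\in\mathcal P}\log Pe^h
=\inf_h\max_Q\{Qh-I(Q)\}
=\max_Q\inf_h\{Qh-I(Q)\}=-D .
\]
Markov's inequality gives $P^n\{\sum_ih(U_i,V_i,W_i)\ge0\}\le(Pe^h)^n$. This proves the upper bounds, including the claim about losses and the case $D=\infty$.

\emph{Lower bound.} Let $(Q,P)$ attain $D<\infty$, and let $F$ be the failure event. If $Q$ is symmetric, then $Q^n(F)\ge\frac12$ for every $H$.

If $Q$ is balanced, each $Q(\cdot,\cdot,w)$ has equal inflow and outflow at every vertex. It is therefore a nonnegative combination of simple cycles. If there are $K$ possible predictions, all cycle lengths divide $L=K!$. Lemma~\ref{lem:cycle} then gives $Q^n(F)\ge1/L$ for every $M$.

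In both cases $Q^n(F)\ge\kappa$, for some $\kappa>0$ that depends on neither $n$ nor the procedure. Fix $\varepsilon>0$. By the law of large numbers, for all large $n$,
\[
Q^n\{\log(dQ^n/dP^n)>n(D+\varepsilon)\}\le\kappa/2 .
\]
Hence $P^n(F)\ge(\kappa/2)e^{-n(D+\varepsilon)}$, uniformly over procedures.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}}
\begin{proof}
We describe the treated share of clicks by its odds $\rho=e/(1-e)$. For $0\le k\le m$ and $\sigma\in\{-1,0,1\}$, assign the following parameters to the \emph{label} $(k,\sigma)$:
\[
\begin{array}{llll}
\text{version I:}&\rho=1+k\eta_1,&q=\frac12+\sigma\eta_2,&\alpha=0;\\[2pt]
\text{version II:}&\rho=1+\sigma\eta_1,&q=\frac12+k\eta_2,&\alpha=\eta_1 .
\end{array}
\]
Write $\rho_k\in[1,\frac98]$ for the odds at label $(k,0)$. In both versions,
\[
\rho=\rho_k+\sigma\alpha,\qquad(\rho-1)(q-\tfrac12)=\gamma k\sigma .
\]

\emph{Step 1: auxiliary sequences.} Put $b_k=\gamma k(m-k)/4$ for $0\le k\le m$, and $s_0=0$. For $1\le k\le m$, put
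\[
s_k=s_{k-1}-\alpha(b_k+b_{k-1}),\qquad
\zeta_k=2\gamma k+\rho_k(b_k-b_{k-1})+\alpha(s_k+s_{k-1}).
\]
We have $b_k\le\gamma m^2/16\le\frac1{16}$ and $|s_k|\le2\alpha m/16\le\frac1{64}$. For $1\le k<m$,
\[
\zeta_{k+1}-\zeta_k=2\gamma-\tfrac12\gamma\rho_{k+1}+(\rho_{k+1}-\rho_k)(b_k-b_{k-1})+\alpha(s_{k+1}-s_{k-1}).
\]
The last two terms have absolute values at most $\eta_1m\gamma/4\le\gamma/32$ and $\alpha^2m^2\gamma/4\le\gamma/256$. Consequently
\begin{equation}\label{eq:inc}
\gamma\le\zeta_{k+1}-\zeta_k\le2\gamma,\qquad
\omega_k:=\frac{\zeta_{k+1}-\zeta_k}{2\rho_kb_k}\in(0,4].
\end{equation}

\emph{Step 2: the population.} The graph has vertices $v_k^\pm$ for $0\le k\le m$, with $v_0^+=v_0^-$ and $v_m^+=v_m^-$. The vertex $v_k^\pm$ is the prediction with uplift $s_k\pm b_k$ and the heads of label $(k,0)$. There are four kinds of directed edges.
\begin{itemize}
\item For $1\le k\le m$, \emph{face} $k$ has two \emph{forward rails}, $v_k^+\to v_{k-1}^+$ and $v_{k-1}^-\to v_k^-$. They have label $(k,1)$ and weight $1$.
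\item The reversals of these two edges have label $(k,-1)$ and weight $1$.
\item For $1\le k<m$, \emph{rung} $k$ consists of the downward edge $v_k^+\to v_k^-$ and its reversal. Both have label $(k,0)$ and weight $\omega_k$.
\item For $1\le k<m$, there is a loop at $v_k^+$ with label $(k,0)$ and weight $1$.
\end{itemize}
The user types are the directed edges. The model $f$ predicts the tail of the edge, and $g$ predicts its head. The true $\rho$ and $q$ are given by the label, and the true uplift $\tau$ is that of the tail. A type has probability equal to its weight times $(1+\rho)/T$. The normalizing constant satisfies $T\le3(4m+8m+m)=39m$.

All values of $e$, $q$ and $q+\tau$ lie in $[\frac14,\frac34]$, so \eqref{eq:rct} defines an experiment. The label of an edge differs from that of its tail by at most one in each coordinate. The map $\rho\mapsto\rho/(1+\rho)$ is $1$-Lipschitz. This proves (a) and the stated distances from $\frac12$.

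For (b), the rungs alone contribute
\[
\frac2T\sum_{k=1}^{m-1}\omega_k(1+\rho_k)(2b_k)^2
\ge\frac{4\gamma}T\sum_{k=1}^{m-1}b_k
=\frac{\gamma^2m(m^2-1)}{6T}\ge\frac{m^2\gamma^2}{312}.
\]

\emph{Step 3: net flows.} The probability of a given edge and outcome $w$ is the edge weight times $F_w/T$. The six values of $F_w$ are
\[
pq,\quad p(1-q),\quad p\rho(q+\tau),\quad p\rho(1-q-\tau),\quad\tfrac{1+\rho}2-p,\quad\tfrac{1+\rho}2-p\rho .
\]
Each is a linear combination of $1$, $\rho$, $q$ and
\[
G=(\rho-1)(q-\tfrac12)+\rho\tau=\gamma k\sigma+\rho\tau .
\]
The coefficient $\lambda_w$ of $G$ is $\pm p$ for the two outcomes with a treated click, and zero otherwise. From now on we omit the factor $1/T$.

The \emph{net flow} of a quantity along an edge is its weighted value on that edge minus its weighted value on the reversal. The net flows of $1$, $\rho$ and $q$ are constant over the forward rails and zero on the rungs. On the upper and lower forward rails of face $k$, the net flows of $G$ are
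\[
\zeta_k\pm\{\rho_k(s_k-s_{k-1})+\alpha(b_k+b_{k-1})\}.
\]
The braces vanish, because $\alpha=0$ in version I and $\rho_k=1$ in version II. The net downward flow of $G$ on rung $k$ is $2\omega_k\rho_kb_k=\zeta_{k+1}-\zeta_k$.

Fix $w$. It follows that $F_w$ has the same net flow
\[
j_k=\kappa_w+\lambda_w\zeta_k
\]
on both forward rails of face $k$, for some constant $\kappa_w$. Its net downward flow on rung $k$ is $j_{k+1}-j_k$. By \eqref{eq:inc}, the sequence $j_k$ is monotone.

\emph{Step 4: closed walks of length $2m$.} For $y>0$, traverse the boundary of the set of faces $\{k:j_k>y\}$ in the forward direction. For $y<0$, traverse the boundary of $\{k:j_k<y\}$ backward. Each nonempty set is an initial or final segment of faces. Its boundary is either the outer cycle, of length $2m$, or a shorter cycle through exactly one rung.

Superpose these cycles with Lebesgue measure in $y$. The rails of face $k$ are traversed only in the direction given by the sign of $j_k$, with total weight $|j_k|$. Rung $k$ is traversed only in the direction given by the sign of $j_{k+1}-j_k$, with total weight $|j_{k+1}-j_k|$. The superposition is therefore exactly the positive part of the net flow. Subtracting it from the flow of $F_w$ leaves a nonnegative symmetric flow.

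Pad each cycle through rung $k$ to length $2m$ by repeating the loop at $v_k^+$. This is needed only when $w$ has a treated click. It uses loop flow at most
\[
2m|j_{k+1}-j_k|\le4pm\gamma\le p/16,
\]
while the available loop flow is at least $p/4$.

What remains consists of loops and cycles of length two. Repeating them gives closed walks of length $2m$. The criterion stated after the proof of Lemma~\ref{lem:cycle} now proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Upper bounds.} Apply Theorem~\ref{thm:upper}. The losses $\ell_1$ and $\ell_3$ give the terms $r_2^2$ and $(R_1r_2+R_2r_1)^2$. The remaining term matters only if $r_2\ge r_1+\sqrt t$. In that case use $\ell_2$ with $\Lambda=128r_2/(r_1+\sqrt t)$. The pairwise rule gives the bound on $\mathcal E_{\rm all}$.

For the lower bounds we may assume that all radii are at most $\frac18$. Indeed, dividing them by $8$ shrinks the class and changes the claimed rates by a constant factor. We always take the reference $e_\circ=q_\circ=\frac12$. A list of two models is extended to length $N$ by repeating the second.

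\emph{Hiding the types.} Consider an experiment with finitely many types, in which predictions are functions of the type. In its \emph{idealized version}, the rule observes the predictions and outcomes, but the $X_i$ are uniform and independent of everything else.

To realize this version, let $X$ be uniform, divide $[0,1]$ into $J$ equal cells, and assign independent random types to the cells. Conditions (i)--(iii) are pointwise, so they hold for every assignment. Averaged over assignments, the observations are within total variation $n^2/J$ of the idealized ones. This is because the two constructions agree when the $X_i$ fall in distinct cells. As $J\to\infty$, the error of each model converges in probability to its mean over types.

Suppose that a rule selects a model of error at least $\epsilon>0$ with probability greater than $\delta$ in the idealized version. Then, for large $J$ and some assignment, its error exceeds $\epsilon/2$ with probability greater than $\delta$. It therefore suffices to study idealized versions.

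\emph{Bounds for all rules.} First let $f_*=(0,\frac12,\frac12)$, and let every candidate equal $(r_0,\frac12,\frac12)$. This gives $\mathcal E_{\rm all}\ge r_0^2$.

Next take the constant candidates $(0,\frac12,\frac12)$ and $(\sqrt t/4,\frac12,\frac12)$, and let either one be true. The divergence of the second sample law from the first is at most $npt/8=\frac18\log(1/\delta)$. The Bretagnolle--Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$. One of them is thus at least $\delta^{1/8}/4>\delta$, if $\delta_0$ is small. Hence $\mathcal E_{\rm all}\gtrsim t$.

Finally, if $r_1r_2>0$, use Lemma~\ref{lem:simpson} with $f=(\tau_*,\frac12,\frac12)$ and $g=(-\tau_*,\frac12,\frac12)$. The lists $(f,g,\dots,g)$ and $(g,f,\dots,f)$ give the same law of idealized observations. For one of these lists the rule selects $g$ with probability at least $\frac12$. Since $\err(g)\ge16r_1^2r_2^2$, this completes the lower bound on $\mathcal E_{\rm all}$. That bound also applies to $\mathcal E_{\rm score}$.

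\emph{Bounds for score rules.} Let $\Psi$ be the minimum in the statement. Put $\tilde r=\max(r_1,\sqrt t)$ and
\[
\Psi_{\rm I}=\min\{R_1^2r_2^2,\ \tilde rr_2\},\qquad
\Psi_{\rm II}=\min\{R_2^2r_1^2,\ r_1r_2,\ r_2^2\}.
\]
If $R_1r_2\ge R_2r_1$, then $\Psi\le4\Psi_{\rm I}$. Otherwise $\Psi\le4t$ when $r_1<\sqrt t$, and $\Psi\le4\Psi_{\rm II}$ when $r_1\ge\sqrt t$. It remains to prove each of the lower bounds $\Psi_{\rm I}$ and $\Psi_{\rm II}$ in the case where it exceeds $t$.

Suppose that $\Psi_{\rm I}>t$. Then $R_1\ge\tilde r$. For a small universal $c_0\le\frac12$, use version I of Lemma~\ref{lem:ladder} with
\[
\eta_1=c_0\tilde r,\qquad\eta_2=r_2,\qquad m=\big\lfloor\min\{R_1/\eta_1,\ \gamma^{-1/2}\}\big\rfloor .
\]
Suppose instead that $\Psi_{\rm II}>t$. Use version II with
\[
\eta_1=r_1/2,\qquad\eta_2=r_2/2,\qquad m=\big\lfloor\min\{R_2/\eta_2,\ 1/(8\eta_1),\ \gamma^{-1/2}\}\big\rfloor .
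\]
In both cases $m\ge2$, the hypotheses of the lemma hold, and the reference satisfies (ii). The quantity $m^2\gamma^2$ has order $\Psi_{\rm I}$ or $\Psi_{\rm II}$, respectively. Moreover $\gamma\gtrsim t\ge1/(np)\ge\delta$, so $m\lesssim\delta^{-1/2}$.

Let $Q$ be the joint law of type and outcome. Let $F$ be the event that $g$ scores at least as high as $f$. In the idealized version the $X_i$ are shared independent randomness, so Lemma~\ref{lem:cycle} gives
\[
Q^n(F)\ge\frac1{2m}\ge c\delta^{1/2}.
\]
If $\eta_1\le r_1$, then $f$ satisfies (iii) under $Q$, and we put $P=Q$.

Otherwise we are in version I with $\eta_1=c_0\sqrt t$. Define $P$ by replacing the true $e_*$ of each type with the click head of $f$. Keep the type probabilities, $q_*$, $\tau_*$ and both models unchanged. Then (i)--(iii) hold under $P$, and $\err(g)$ is unchanged.

Let $\mathcal L=dQ/dP$. We have $|\mathcal L-1|\le4\eta_1$ on clicks and $|\mathcal L-1|\le8p\eta_1$ on non-clicks. In particular $|\mathcal L-1|\le1$, and so
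\[
P\mathcal L^3\le1+4P(\mathcal L-1)^2\le\exp(Cp\eta_1^2).
\]
Choose $c_0$ so small that $(P\mathcal L^3)^n\le\delta^{-1/4}$. H\"older's inequality then gives
\[
P^n(F)\ge Q^n(F)^{3/2}(P\mathcal L^3)^{-n/2}\ge c\delta^{7/8}.
\]

In either case $P^n(F)>2\delta$ when $\delta_0$ is small enough. On $F$, the score rule selects $g$ with probability at least $\frac12$. Part (b) of Lemma~\ref{lem:ladder} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{A common argument for the losses.} For a loss $\ell$, let $\xi_f=\ell(f)-\ell(f_*)$. This vanishes when $Y_1=0$. Suppose that for some $B\ge1$ and functions $D_f(X)\ge\Delta_\tau^2$,
\begin{equation}\label{eq:bern}
|\xi_f|\lesssim B,\qquad\xi_f^2\lesssim BD_f,\qquad\E(\xi_f\mid X,Y_1=1)\asymp D_f .
\end{equation}
Then $\E\xi_f\asymp p\,\E D_f$ and $\E\xi_f^2\lesssim B\,\E\xi_f$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every candidate satisfies
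\[
|\PP_n\xi_f-\E\xi_f|\le\tfrac12\E\xi_f+CBpt .
\]
An empirical minimizer therefore has $\err(\hat f)\lesssim\min_j\E D_{f_j}+Bt$. We now verify \eqref{eq:bern} for each loss.

\emph{The loss $\ell_1$.} The conditional mean of $\xi_f$ is $(1-e_*)\Delta_q^2+e_*(\Delta_q+\Delta_\tau)^2$. The loss is Lipschitz, so \eqref{eq:bern} holds with $D_f=\Delta_\tau^2+\Delta_q^2$ and $B=1$.

\emph{The loss $\ell_2$.} By \eqref{eq:mean}, the conditional mean of $\xi_f$ is
\[
S-2\tau\Delta_e\Big(\frac{\Delta_\tau}{e}+\frac{\Delta_q}{e(1-e)}\Big),\qquad
S=\Delta_\tau^2+\Lambda\Delta_e^2+\frac{1024}\Lambda(1-e_*)\Delta_q^2 .
\]
Since $\Lambda\ge128$ and $1-e_*\ge\frac14$, the cross term has absolute value at most
\[
8|\Delta_e\Delta_\tau|+11|\Delta_e\Delta_q|
\le\tfrac12\Delta_\tau^2+\big(32+\tfrac\Lambda4\big)\Delta_e^2+\tfrac{121}\Lambda\Delta_q^2\le S/2 .
\]
Also $|\xi_f|\lesssim|\Delta_\tau|+\Lambda|\Delta_e|+|\Delta_q|$. Hence \eqref{eq:bern} holds with $D_f=\Delta_\tau^2+\Lambda\Delta_e^2+\Lambda^{-1}\Delta_q^2$ and $B=\Lambda$.

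\emph{The loss $\ell_3$.} By (ii), the projections fix the true heads and do not increase any error. We may therefore work with the projected heads. Let $z_*$ be the value of $z$ at $f_*$. Direct calculation gives
\[
\E\{(A-e_\circ)(Y_2-q_\circ)\mid X,Y_1=1\}=e_*(1-e_\circ)z_* .
\]
The conditional mean of $\xi_f$ is thus
\[
e_*(1-e_\circ)(z_*-z)^2+R_2^2\Delta_e^2+R_1^2(1-e_*)\Delta_q^2 .
\]
On the range of the projected heads, $|\partial_ez|\le48R_2$ and $|\partial_qz|\le16R_1$. It follows that
\[
|z_*-z-\Delta_\tau|\le48R_2|\Delta_e|+16R_1|\Delta_q| .
\]
Moreover $|\xi_f|\lesssim|z_*-z|+R_2^2|\Delta_e|+R_1^2|\Delta_q|$. Hence \eqref{eq:bern} holds with $D_f=\Delta_\tau^2+R_2^2\Delta_e^2+R_1^2\Delta_q^2$ and $B=1$.

\emph{The pairwise rule.} Let $u=f_i(X)$, where $f_i$ satisfies (iii), and let $v=f_k(X)$. Condition on $X$ and a click. The thresholds in $d_e$ and $d_q$ give
\[
\E\{d_e(A-\bar e)\}\le|d_e|r_1-\tfrac12d_e^2\le-\tfrac14d_e^2,\qquad
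\E\{d_q(1-A)(Y_2-\bar q)\}\le-\tfrac1{16}d_q^2 .
\]
They also give $|e_*-\bar e|\le3r_1+|d_e|/2$ and $|q_*-\bar q|\le3r_2+|d_q|/2$. Since $e_*/\bar e\in[\frac13,3]$, equation \eqref{eq:mean} at $\bar u$ yields
\[
\E\{d_\tau\phi(\bar u,W)\}\le-\tfrac16d_\tau^2+C|d_\tau|\big(r_0+r_1r_2+|d_e|+|d_q|\big).
\]
Put $S_k=d_\tau^2+d_e^2+d_q^2$. For a sufficiently large universal $\lambda$, the conditional mean of $h$ is at most $-cS_k+C(r_0^2+r_1^2r_2^2)$. Also $|h|\le C$ and $h^2\le CY_1S_k$.

Write $\epsilon=r_0^2+r_1^2r_2^2+t$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
\PP_nh(f_i,f_k,W)\le-cp\,\E S_k+Cp\epsilon\qquad\text{for all }k .
\]
Antisymmetry of $h$ and the definition of $\hat\jmath$ now give
\[
cp\,\E S_{\hat\jmath}-Cp\epsilon\le\PP_nh(f_{\hat\jmath},f_i,W)\le\max_k\PP_nh(f_i,f_k,W)\le Cp\epsilon .
\]
Therefore $\err(f_{\hat\jmath})\le2r_0^2+2\,\E S_{\hat\jmath}\lesssim\epsilon$.
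\end{proof}

\end{document}
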